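\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{mechanism}{Mechanism}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{A Deterministic Weighted-Tournament Voting Rule\\ with Metric Distortion 3.7}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In metric voting, voters rank candidates by their distances in an unknown metric space.
The distortion of a rule is the worst-case ratio between the winner's total distance to the voters and that of the best candidate.
A weighted-tournament rule, or C2 rule, sees only the vote shares in the pairwise contests.
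Lin and Wang (2026) gave a deterministic C2 rule with distortion $1+2\sqrt2\approx3.8284$ and showed that no such rule has distortion below $3.1828$.
We present the Unlayered Set rule, a polynomial-time deterministic C2 rule whose distortion is at most $3.7$ for every number of candidates.
The rule compares social costs through several proxy candidates at once.
This comparison is obtained by rounding the unknown distances to integer layers, so that the inequalities of all proxies hold on one chain of cuts.
The proof needs no computer assistance.
\end{abstract}

\section{Introduction}

A ranking says which of two candidates a voter prefers, but not by how much.
\emph{Distortion}, a notion due to Procaccia and Rosenschein~\cite{PR06}, quantifies what a voting rule loses for lack of this information.
In the metric version of Anshelevich et al.~\cite{ABEPS18}, preferences come from distances in a hidden metric space.
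The rule tries to minimize the \emph{social cost}, which is the total distance from the winner to the voters.
With access to all rankings, a deterministic rule can guarantee a factor of $3$, and this is best possible~\cite{ABEPS18,GHS20,KK22}.

Many familiar rules, including Borda, Ranked Pairs and Schulze, need much less than the rankings.
They depend only on the \emph{weighted tournament}, which records the share $w_{ab}$ of voters ranking $a$ above $b$ for all candidates $a,b$.
Such rules are called \emph{C2 rules}.
If randomization is allowed, the best distortion of a C2 rule is exactly $3$~\cite{GKM17,CRWW24}.
The deterministic case is unresolved.

The first upper bound for deterministic C2 rules was $5$, attained by Copeland~\cite{ABEPS18}.
Munagala and Wang~\cite{MW19} lowered it to $2+\sqrt5\approx4.2361$.
Charikar et al.~\cite{CRTW25} reached $3.9312$ by comparing two candidates through a third one, a \emph{proxy}, and proved a lower bound of $3.1128$.
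Lin and Wang~\cite{LW26} used the same comparison along paths of arbitrary length.
Their \emph{Path-Unblanketed Set} rule has distortion $1+2\sqrt2\approx3.8284$, and they raised the lower bound to $3.1828$.

Lin and Wang suggested two ways forward: using several proxies together, and using constraints on the weights beyond $w_{ab}+w_{ba}=1$.
We pursue both.
The difficulty with several proxies is that each of them, taken separately, yields an inequality about a different partition of the candidates.

\subsection{Our Contributions}

We define the \emph{Unlayered Set rule}.
It is a deterministic C2 rule that runs in polynomial time and has distortion at most $3.7$ for every number of candidates (Theorem~\ref{thm:main}).

The first ingredient is a new sufficient condition for comparing the social costs of two candidates (Section~\ref{sec:rule}).
Given a metric in which the comparison fails, we take the distance from the better candidate to one proxy as a unit and round all distances from the better candidate to multiples of it.
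The rounding preserves, in expectation, the bounds on each voter's contribution to the two costs.
It produces a single chain of cuts, which we call a \emph{layering}, on which the inequalities of up to three proxies hold together.

The second ingredient is a proof that some candidate passes the comparison against all others.
Otherwise the failed comparisons contain a cycle.
We choose a suitable \emph{root} on this cycle (Section~\ref{sec:root}) and show by induction that the root defeats every later candidate on it (Sections~\ref{sec:guards} and~\ref{sec:step}).
This is impossible, because the root loses to its own predecessor.
The induction uses layerings together with the triangle inequality for pairwise vote shares.

\subsection{Additional Related Work}

Several of our tools come from earlier work.
The two voter-level inequalities from which we start underlie the biased metrics of Charikar and Ramakrishnan~\cite{CR22} and Charikar et al.~\cite{CRWW24}.
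Proxies, partition inequalities and the passage to a cycle of failed comparisons are taken from~\cite{CRTW25,LW26}.
To choose the root, we move two indices around a cycle in opposite directions, an idea adapted from the cyclic expansion argument of Lin and Wang~\cite[Section~3.3]{LW26}.
All statements that we use are proved below.

For randomized rules with full rankings, the optimal distortion lies between $2.1126$~\cite{CR22} and $2.1248$~\cite{CFHRWY26}.
Rules that see aggregate rankings of small sets of candidates are studied in~\cite{CRTW25,CFHRWY26}, and Kizilkaya et al.~\cite{KKKM26} consider randomized C2 rules under percentile objectives.
Anshelevich et al.~\cite{AFSV21} survey the area.

\section{Preliminaries}

An election has a finite set $V$ of voters and a set $C$ of $m$ candidates.
Voter $v$ has a strict ranking $\succ_v$ of $C$, and $a\succeq_v b$ means that $a\succ_v b$ or $a=b$.
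The symbols $\Pr$ and $\E$ refer to a uniformly random voter.
The \emph{weighted tournament} of the election consists of the numbers
\[
  w_{ab}=\Pr[a\succ_v b]\qquad(a,b\in C).
\]
In particular $w_{aa}=0$, which differs from the convention in~\cite{LW26}, and $w_{ab}+w_{ba}=1$ for $a\ne b$.
A voter with $a\succ_v c$ has $a\succ_v b$ or $b\succ_v c$, so
\begin{equation}
  w_{ac}\le w_{ab}+w_{bc}\qquad(a,b,c\in C).\label{eq:triangle}
\end{equation}
A deterministic \emph{C2 rule} maps each weighted tournament to a candidate.

A pseudo-metric $d$ on $V\cup C$ is \emph{consistent} with the election if $d(v,a)\le d(v,b)$ whenever $a\succ_v b$.
The \emph{social cost} of $c$ is $\SC(c,d)=\sum_{v\in V}d(v,c)$.
A rule has \emph{distortion} at most $\Gamma$ if its winner $j$ satisfies $\SC(j,d)\le\Gamma\min_{c}\SC(c,d)$ in every election and for every consistent $d$.

For $j,s\in C$ and a nonempty set $I\subseteq C\setminus\{j\}$, put
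\[
  f_j(I)=\min_{b\in I}w_{bj},\qquad h_s(I)=\max_{b\in C\setminus I}w_{bs}.
\]
Since $j\notin I$, we always have $h_s(I)\ge w_{js}$.
A \emph{$j$-cut} is a nonempty set of the form $\{b\ne j:w_{bj}\ge\tau\}$.
The $j$-cuts form a chain with fewer than $m$ members.
The \emph{closure} of $I$ is the $j$-cut $\{b\ne j:w_{bj}\ge f_j(I)\}\supseteq I$.
Taking closures preserves inclusions and the value of $f_j$, and it does not increase any $h_s$.

\section{Upper Bound for Deterministic C2 Rules}

Fix $\lambda\ge1$.
For $a\ne j$, say that $a$ \emph{covers} $j$ if some $j$-cut $I\ni a$ satisfies $f_j(I)>\lambda h_a(I)$.
Lin and Wang's condition that $a$ is reachable from $j$ in their auxiliary graph is equivalent to the condition that $a$ does not cover $j$.
Their rule can therefore be stated as follows.

\begin{mechanism}[Path-Unblanketed Set Rule~\cite{LW26}]
Choose a candidate $j$ with the following property: for each $i\ne j$, some $a\ne j$ does not cover $j$ and satisfies $a=i$ or $w_{ij}\le\lambda w_{ai}$.
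\end{mechanism}

They prove that such a candidate exists for $\lambda=\sqrt2$.
A proxy $a\ne i$ with $w_{ij}>\lambda w_{ai}$ is of no use to this rule.
Our rule can still use such a proxy, with the help of two further proxies $c$ and $k$.

\subsection{The Unlayered Set Rule}\label{sec:rule}

\begin{definition}[Layerings]
Let $i,a,c,k\in C\setminus\{j\}$, where $a\ne i$ and other coincidences are allowed.
Consider $j$-cuts $I_0\subseteq I_1\subsetneq\cdots\subsetneq I_N$ with $N\ge0$, such that $i\in I_0$ and $a,c,k\in I_t$ for all $t\ge1$.
Write $f_t=f_j(I_t)$ and $D_t=\lambda h_a(I_t)-f_t$.
The sequence is a \emph{layering for $(i,j;a,c,k)$} if the following conditions hold.
\begin{enumerate}
  \item[(L1)] If $N=0$, then $f_0>\lambda w_{bi}$ for $b=a$ and for every $b\notin I_0$.
  \item[(L2)] If $N\ge1$, then $f_0-\lambda w_{ai}>D_1$, and $f_0-\lambda w_{ai}>D_1+D_t$ for $2\le t\le N$.
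  \item[(L3)] If $N\ge1$ and $\{c,k\}\not\subseteq I_0$, let $s=k$ if $k\notin I_0$, and $s=c$ otherwise. Then
  \begin{equation}
    \sum_{t=0}^N f_t>\lambda w_{si}+\lambda\sum_{t=1}^N g_t,
    \qquad g_t=\max\{h_s(I_t),\,h_i(I_t),\,h_a(I_{t+1})\},\label{eq:layer}
  \end{equation}
  where $h_a(I_{N+1})$ is read as $0$.
\end{enumerate}
\end{definition}

\begin{definition}[Certificates and unlayered candidates]
For $i\ne j$, a triple $(a,c,k)$ of candidates in $C\setminus\{j\}$ is a \emph{certificate for $(i,j)$} if
\begin{equation}
  w_{aj}\le\lambda(1-w_{ic}-w_{ik}),\label{eq:size}
\end{equation}
$a$ does not cover $j$, and either $a=i$ or there is no layering for $(i,j;a,c,k)$.
A candidate $j$ is \emph{$\lambda$-unlayered} if $(i,j)$ has a certificate for every $i\ne j$.
\end{definition}

\begin{mechanism}[$\lambda$-Unlayered Set Rule]\label{mech:ours}
Return the first $\lambda$-unlayered candidate in a fixed order of $C$.
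\end{mechanism}

\begin{theorem}\label{thm:main}
Let $\lambda=\frac{27}{20}$.
The weighted tournament of every election has a $\lambda$-unlayered candidate.
The $\lambda$-Unlayered Set Rule is a deterministic C2 rule that runs in polynomial time and has distortion at most $1+2\lambda=3.7$.
\end{theorem}

We first show that certificates bound social costs and can be found efficiently.

\begin{lemma}\label{lem:certificate}
If $(i,j)$ has a certificate, then $\SC(j,d)\le(1+2\lambda)\SC(i,d)$ for every consistent $d$.
\end{lemma}

\begin{proof}
Let $(a,c,k)$ be a certificate, put $S=\{a,c,k\}$, and suppose that the inequality fails for $d$.
For $y\in\mathbb R_{\ge0}^C$, define
\[
  A_v(y)=\min\{y_b:j\succeq_v b\},\qquad M_v(s;y)=\max\{y_b:b\succeq_v s\}.
\]
Let $x_b=d(i,b)$.
If $j\succeq_v b$, then $d(v,j)\le d(v,b)\le d(v,i)+x_b$.
If $b\succeq_v s$, then $x_b\le d(v,i)+d(v,s)\le2d(v,i)+x_s$.
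Hence $d(v,j)-d(v,i)\le A_v(x)$, and we obtain
\begin{equation}
  \E A_v(x)>\lambda\,\E[2d(v,i)],\qquad M_v(s;x)-x_s\le2d(v,i)\quad(s\in C).\label{eq:voter}
\end{equation}

Suppose first that $x_a=0$.
For $0\le\tau<x_j$, the set $X_\tau=\{b:x_b\le\tau\}$ contains $a$ and not $j$.
We have $\Pr[A_v(x)>\tau]\le f_j(X_\tau)$ and $\Pr[M_v(a;x)>\tau]\ge h_a(X_\tau)$.
Since $a$ does not cover $j$, passing to the closure shows that $f_j(X_\tau)\le\lambda h_a(X_\tau)$.
As $A_v(x)\le x_j$, integration gives $\E A_v(x)\le\lambda\,\E M_v(a;x)$, contrary to~\eqref{eq:voter}.
Thus $\pi:=x_a$ is positive, and in particular $a\ne i$.
We reach a contradiction by constructing a layering.

\emph{Contraction.}
Let $\Delta=\max_{s\in S}x_s-\pi$.
Obtain $x'$ from $x$ by contracting the interval $[\pi,\pi+\Delta]$, that is, $x'_b=\min\{x_b,\pi\}+\max\{0,x_b-\pi-\Delta\}$.
Then $x'_a=\pi$ and $x'_s\le\pi$ for $s\in S$.
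Put
\[
  B'_v=\max\Bigl\{M_v(i;x'),\ \max_{s\in S}M_v(s;x')-\pi\Bigr\}.
\]
The contraction is nondecreasing and $1$-Lipschitz, so $M_v(s;x')-x'_s\le M_v(s;x)-x_s$ for all $s$.
Therefore $B'_v\le2d(v,i)$.

If $\Delta>0$, $c\succeq_v i$ and $k\succeq_v i$, then $M_v(i;x)\ge\pi+\Delta$, and hence $M_v(i;x')=M_v(i;x)-\Delta$.
For such a voter, $M_v(c;x')$ and $M_v(k;x')$ are at most $M_v(i;x')$, and $M_v(a;x')-\pi=\max\{0,M_v(a;x)-x_a-\Delta\}$.
Thus $B'_v\le2d(v,i)-\Delta$ for at least a fraction $1-w_{ic}-w_{ik}$ of the voters.
On the other hand, $A_v(x)-A_v(x')$ is at most $\Delta$, and it is zero unless $A_v(x)>x_a$, which requires $a\succ_v j$.
By~\eqref{eq:size} and~\eqref{eq:voter},
\[
  \E A_v(x')\ge\E A_v(x)-\Delta w_{aj}>\lambda\,\E[2d(v,i)]-\lambda\Delta(1-w_{ic}-w_{ik})\ge\lambda\,\E B'_v.
\]

\emph{Rounding.}
For $U\in[0,1)$, let $L_b=\lfloor x'_b/\pi+U\rfloor$.
Then $L_i=0$, $L_a=1$, and $L_s\le1$ for $s\in S$.
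Put $B_v=\max\{M_v(i;L),\max_{s\in S}M_v(s;L)-1\}$.
Rounding commutes with minima, maxima and integer shifts, so
\[
  A_v(L)=\lfloor A_v(x')/\pi+U\rfloor,\qquad B_v=\lfloor B'_v/\pi+U\rfloor.
\]
The average of $\lfloor y+U\rfloor$ over $U\in[0,1)$ is $y$.
We can therefore fix $U$ with $\E A_v(L)>\lambda\,\E B_v$.
Since $A_v(L)\le L_j$, the integer $N=L_j-1$ is nonnegative.
Let $J_t=\{b:L_b\le t\}$ for $0\le t\le N$.
A voter has $A_v(L)>t$ only if she ranks all of $J_t$ above $j$, so
\begin{equation}
  \sum_{t=0}^N f_j(J_t)\ge\E A_v(L)>\lambda\,\E B_v.\label{eq:rounded}
\end{equation}

If $N=0$, note that $B_v\ge1$ whenever $b\succ_v i$ for some $b\notin J_0$.
Since $a\notin J_0$, the closure of $J_0$ satisfies (L1) and is a layering.

Now let $N\ge1$.
Fix $s\in S\setminus J_0$, and let $\chi_v$ be the indicator of $s\succ_v i$, so that $B_v\ge\chi_v$.
For $1\le t\le N$, let $Z_t$ be the event that
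\[
  M_v(s;L)\ge t+1\quad\text{or}\quad M_v(i;L)\ge t+1\quad\text{or}\quad M_v(a;L)\ge t+2.
\]
Each of these alternatives implies $B_v\ge t+\chi_v$.
For the first one, this uses $M_v(i;L)\ge M_v(s;L)$ when $\chi_v=1$.
Thus $B_v-\chi_v$ is at least the number of events $Z_t$ that occur.
Moreover, $\Pr[Z_t]$ is at least $h_s(J_t)$, at least $h_i(J_t)$, and, for $t<N$, at least $h_a(J_{t+1})$.
By~\eqref{eq:rounded}, the sets $J_t$ satisfy~\eqref{eq:layer} for every $s\in S\setminus J_0$, including $s=a$.

These inequalities remain true for the closures $I_t$ of the sets $J_t$.
Since $a$ does not cover $j$, we have $D_t\ge0$ for $t\ge1$.
If $I_t=I_{t+1}$ for some $t\ge1$, then $f_t\le\lambda h_a(I_{t+1})\le\lambda g_t$, so deleting $I_t$ also preserves the inequalities.
After all such deletions, $I_1\subsetneq\cdots\subsetneq I_N$ and (L3) holds.
The inequality for $s=a$ gives $f_0-\lambda w_{ai}>\sum_{t\ge1}D_t$, which implies (L2).
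We have found a layering, a contradiction.
\end{proof}

\begin{lemma}\label{lem:time}
For rational $\lambda$, the set of $\lambda$-unlayered candidates can be computed from the weighted tournament in polynomial time.
\end{lemma}

\begin{proof}
There are at most $m^5$ tuples $(i,j;a,c,k)$, and fewer than $m$ cuts for each $j$.
Covering, \eqref{eq:size} and the existence of a layering with $N=0$ can be tested directly.
For $N\ge1$, enumerate $I_0$ and $I_1$.
They determine the candidate $s$ in (L3), if there is one, and (L2) then restricts each later cut separately.
The difference between the two sides of~\eqref{eq:layer} is a sum of terms that each depend on at most two consecutive cuts.
Maximizing it is a longest-path problem in the acyclic graph of permitted cuts, ordered by strict inclusion.
\end{proof}

It remains to prove existence.
From now on we use the constants
\begin{gather*}
  \lambda=\tfrac{27}{20},\qquad \theta=\tfrac{\lambda}{1+\lambda}=\tfrac{27}{47},\qquad
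  \rho=\tfrac1{2\lambda}=\tfrac{10}{27},\qquad \Psi=\tfrac{1+\lambda}{\lambda^2}=\tfrac{940}{729},\\
  \eta=\lambda-\Psi=\tfrac{883}{14580}\approx0.0606,\qquad
  \gamma=\lambda\theta-\tfrac1\lambda=\tfrac{883}{25380}\approx0.0348,\\
  \kappa=\Psi-\tfrac65=\tfrac{326}{3645}\approx0.0894,\qquad
  \varepsilon=\tfrac3{20}-2\eta=\tfrac{421}{14580}\approx0.0289.
\end{gather*}
They satisfy the identities
\begin{gather*}
  \lambda(1-\theta)=\theta,\qquad \lambda(1-\rho)=\tfrac{17}{20},\qquad \lambda\Psi-1=\tfrac1\lambda,\\
  \lambda\theta-\eta=\Psi-\theta,\qquad 1-\lambda(\Psi-\theta)=\gamma,
\end{gather*}
and the inequalities
\begin{gather}
  0<\varepsilon<\gamma<\eta<\kappa<\tfrac1{10}<2\theta-1,\qquad
  \lambda\varepsilon<\tfrac1{25}<\eta-(\lambda-1)\varepsilon,\label{eq:num1}\\
  \rho<1-\theta<\tfrac12<\tfrac25\lambda<\theta<\tfrac1\lambda-\lambda\kappa=\tfrac{31}{50}.\label{eq:num2}
\end{gather}

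\subsection{Bad Cycles and Roots}\label{sec:root}

A pair $(i,j)$ of distinct candidates is \emph{bad} if it has no certificate.

\begin{lemma}\label{lem:cycle}
Every bad pair $(i,j)$ has $w_{ij}>\theta$.
If no candidate is $\lambda$-unlayered, then the bad pairs, viewed as arcs $i\to j$, contain a directed cycle.
\end{lemma}

\begin{proof}
The triple $(i,i,i)$ satisfies~\eqref{eq:size}.
If it is not a certificate, then $i$ covers $j$, so $w_{ij}>\lambda w_{ji}$ and $w_{ij}>\theta$.
If no candidate is unlayered, then every vertex has an incoming arc, and a finite graph with this property has a cycle.
\end{proof}

We next show that any set of candidates has a member for which two kinds of cuts are absent.

\begin{lemma}\label{lem:root}
Every nonempty $Q\subseteq C$ contains a candidate $a$, called a \emph{root}, such that for all $j\in Q\setminus\{a\}$ and all $j$-cuts $I\ni a$:
\begin{enumerate}
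  \item[(R1)] if $f_j(I)>\frac12$, then $h_a(I)>1-\theta$;
  \item[(R2)] if $f_j(I)\ge\theta$, then $h_a(I)\ge\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose not.
For each $a\in Q$, choose a violating $j$ and $I$, and draw an arc $a\to j$.
Color it red if (R1) is violated and blue otherwise.
A candidate $b$ with $w_{bj}<f_j(I)$ lies outside $I$.
Hence, for all $b\in C$,
\begin{align}
  w_{bj}\le\tfrac12&\ \Longrightarrow\ w_{ba}\le1-\theta&&\text{if $a\to j$ is red},\label{eq:red}\\
  w_{bj}<\theta&\ \Longrightarrow\ w_{ba}<\theta&&\text{if $a\to j$ is blue}.\label{eq:blue}
\end{align}
Every arc has $w_{aj}\ge\theta$.
For red arcs, take $b=j$ in~\eqref{eq:red}, and for blue arcs, use $a\in I$.

The arcs contain a cycle $u_0\to\cdots\to u_{r-1}\to u_0$ with $r\ge2$, whose indices we extend periodically to all integers.
Some arc on it is red.
Otherwise the contrapositive of~\eqref{eq:blue} would give $w_{u_0u_t}\ge\theta$ for all $t\ge1$, which fails at $t=r$.

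Start with $(p,t)=(0,1)$, so that $w_{u_pu_t}\ge\theta$.
Repeat the following four moves, and stop as soon as $t-p=r-1$.
Throughout, $u_p\ne u_t$.
\begin{enumerate}
  \item While the arc leaving $u_t$ is blue, increase $t$ by one. By~\eqref{eq:blue}, we keep $w_{u_pu_t}\ge\theta$.
  \item While the arc entering $u_p$ is blue, decrease $p$ by one. By~\eqref{eq:blue}, we keep $w_{u_tu_p}<\theta$, that is, $w_{u_pu_t}>1-\theta$.
  \item Increase $t$ by one, crossing a red arc. By~\eqref{eq:red}, we now have $w_{u_pu_t}>\frac12$.
  \item Decrease $p$ by one, crossing a red arc. By~\eqref{eq:red}, we now have $w_{u_tu_p}\le1-\theta$, so $w_{u_pu_t}\ge\theta$ again.
\end{enumerate}
The inequality $w_{u_pu_t}>1-\theta$ holds at all times.
When we stop, however, $u_t\to u_p$ is an arc, so $w_{u_pu_t}\le1-\theta$.
\end{proof}

For the next two subsections, fix a cycle $a_0\to a_1\to\cdots\to a_{q-1}\to a_0$ of bad pairs, labeled so that $a=a_0$ is a root of its vertex set.
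The words \emph{earlier} and \emph{precedes} refer to the order $a_0,\ldots,a_{q-1}$.
We will show that $w_{a_\ell a}\le\rho$ for all $\ell$, although $w_{a_{q-1}a}>\theta$.

\subsection{Guards and Safe Candidates}\label{sec:guards}

As we move along the cycle, we keep track of a candidate $k$ that defeats the current candidate by a large margin, and such that every candidate defeated heavily by $k$ is also defeated by $a$.
The required margin is reduced by a bonus, defined for $k\in C$ by
\begin{gather*}
  \omega_1(k)=\min\{w_{bk}:w_{ba}>1-\theta\},\qquad \omega_2(k)=\min\{w_{bk}:w_{ba}\ge\theta\},\\
  \beta(k)=\min\Bigl\{\kappa,\ \max\bigl\{0,\ \omega_1(k)-\tfrac25,\ \omega_2(k)-(1-\theta)\bigr\}\Bigr\}.
\end{gather*}
The candidate $b=a_{q-1}$ is eligible in the definitions of both $\omega_1$ and $\omega_2$.
By~\eqref{eq:triangle},
\begin{equation}
  \beta(i)\le\beta(j)+w_{ji}\qquad(i,j\in C).\label{eq:lipschitz}
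\end{equation}

Consider a pair $G=(k,\varphi)$ with \emph{center} $k\in\{a_1,\ldots,a_{q-1}\}$ and $0<\varphi\le\frac25$.
Define
\[
  K(G)=\{b\in C:w_{bk}<\varphi\},\qquad r_s(G)=\max_{b\in K(G)}w_{bs},\qquad z(G)=\Psi-\varphi-\beta(k).
\]
Note that $k\in K(G)$ and $z(G)\ge\frac45$.
Also, $w_{si}\ge1-r_s(G)$ whenever $i\in K(G)$ and $s\ne i$.

\begin{definition}[Guards]
Guards are defined by induction on the position of the center.
A \emph{parent} of $G=(k,\varphi)$ is a guard $(c,\varphi')$ with an earlier center such that $r_c(G)<\varphi'$ and $z(G)\le\lambda(1-r_c(G))$.
The pair $G$ is a \emph{guard} if
\begin{equation}
  r_a(G)\le\rho,\qquad \lambda(1-r_a(G))+\varphi\ge\tfrac65,\label{eq:guard}
\end{equation}
and it has at least one of the following types.
\begin{enumerate}
  \item $z(G)\le\lambda(1-r_a(G))$.
  \item $z(G)\le\lambda(1-r_a(G))+\eta$, and $G$ has a parent.
  \item $z(G)\le\frac{24}{25}$, and some guard $G'=(c,\varphi')$ of type 1 or 2 with an earlier center satisfies
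  \begin{equation}
    r_c(G)<\varphi',\qquad\lambda(1-r_c(G))\ge\lambda z(G')-\tfrac1{25}.\label{eq:type3}
  \end{equation}
\end{enumerate}
\end{definition}

In type 3, $G'$ is a parent of $G$, because $\lambda z(G')-\frac1{25}>1$.
Every parent $G'$ of $G$ satisfies $K(G)\subseteq K(G')$.

\begin{definition}[Active guards and safe candidates]
Let $i\in\{a_1,\ldots,a_{q-1}\}$.
A guard $(k,\varphi)$ is \emph{active at $i$} if $k=i$, or if $k$ precedes $i$ and one of the following holds:
\begin{enumerate}
  \item[(A1)] $w_{ki}+\varphi+\max\{\beta(k),\beta(i)\}\ge\Psi$;
  \item[(A2)] $w_{ki}+\varphi\ge\frac65$ and $w_{ai}\ge\Psi-\theta$.
\end{enumerate}
The candidate $i$ is \emph{safe} if $w_{ai}\ge1/\lambda$ or some guard is active at $i$.
\end{definition}

The inequality $w_{ki}\ge z(G)$ implies (A1).
Each of (A1) and (A2) implies $w_{ki}+\varphi\ge\frac65$.
Consequently, if $G=(k,\varphi)$ is active at $i$, then
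\begin{equation}
  i\in K(G),\qquad w_{ik}\le\tfrac15,\qquad w_{ia}\le\rho.\label{eq:active}
\end{equation}

A candidate $j$ that is not safe has $w_{aj}<1/\lambda$ and is not the center of any guard.
This restricts the $j$-cuts, because suitable cuts give rise to guards.
For a $j$-cut $I$ with $h_a(I)\le\rho$ and $f_j(I)>0$, put $G_I=(j,\min\{f_j(I),\frac25\})$.
The set $K(G_I)$ is disjoint from $I$.
Every $b$ with $w_{ba}>1-\theta$ lies in $I$, so $\omega_1(j)\ge f_j(I)$.
Thus
\begin{equation}
  r_s(G_I)\le h_s(I)\quad(s\in C),\qquad \Psi-z(G_I)\ge\min\{f_j(I),\tfrac25+\kappa\}.\label{eq:new}
\end{equation}
If in addition $\lambda h_a(I)-f_j(I)\le\frac3{20}$, then $G_I$ satisfies~\eqref{eq:guard}, since $\min\{\lambda-\frac3{20},\frac{17}{20}+\frac25\}=\frac65$.

\begin{lemma}\label{lem:deficit}
Suppose that $j\in\{a_1,\ldots,a_{q-1}\}$ is not safe.
Let $I\ni a$ be a $j$-cut, and write $H=h_a(I)$ and $D=\lambda H-f_j(I)$.
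\begin{enumerate}
  \item If $H\le\rho$, then $D>\eta$.
  \item If $\rho<H<\theta$, then $D>0$ and $D+\beta(j)\ge\kappa$.
  \item If $H\ge\theta$, then $D\ge\lambda\theta-w_{aj}>\gamma$.
\end{enumerate}
In all cases $D>0$ and $D+\beta(j)>\gamma$.
In particular, $a$ does not cover $j$.
\end{lemma}

\begin{proof}
Write $f=f_j(I)$, so that $f\le w_{aj}<1/\lambda$.
This gives part (3).

For part (1), suppose that $D\le\eta$.
Since $H\ge w_{ja}>1-1/\lambda$, we have $f>\lambda-1-\eta>0$.
Thus $G_I$ is defined and satisfies~\eqref{eq:guard}.
By~\eqref{eq:new},
\[
  \lambda(1-r_a(G_I))+\Psi-z(G_I)\ge\min\{\lambda-D,\ \tfrac{17}{20}+\tfrac25+\kappa\}\ge\Psi.
\]
Hence $G_I$ is a guard of type 1 with center $j$, a contradiction.

For part (2), assume first that $\rho<H\le1-\theta$.
Then $f\le\frac12$ by (R1), so $D>\frac12-f\ge0$.
Also $\omega_1(j)\ge f$, so $D+\beta(j)\ge\min\{\kappa,\frac12-\frac25\}=\kappa$.
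If instead $1-\theta<H<\theta$, then $f<\theta$ by (R2), so $D>\theta-f>0$.
Here $\omega_2(j)\ge f$, so $D+\beta(j)\ge\min\{\kappa,2\theta-1\}=\kappa$.
\end{proof}

The next lemma uses the shifted term $h_a(I_{t+1})$ in~\eqref{eq:layer}, which lets each layer pay for the one after it.

\begin{lemma}\label{lem:shift}
Suppose that $j\in\{a_1,\ldots,a_{q-1}\}$ is not safe.
Consider a layering for $(i,j;a,c,k)$ to which \textup{(L3)} applies, and let $s$ be as in \textup{(L3)}.
Let $0<\varphi\le\frac25$ and $0\le\alpha\le\kappa$ satisfy
\begin{equation}
  \lambda w_{si}-f_0\ge\lambda(\Psi-\varphi-\alpha)-1.\label{eq:hyp}
\end{equation}
Then at least one of the following statements holds:
\begin{enumerate}
  \item $h_s(I_p)<\varphi$ and $f_p>\lambda h_s(I_p)$ for some $p\ge1$;
  \item $f_1>\theta$ and $\alpha>\max\{\beta(s),\beta(i)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume that (1) fails.
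Since $h_s(I_t)$ is nonincreasing in $t$, the indices $t\ge1$ with $h_s(I_t)\ge\varphi$ are $1,\ldots,T$ for some $T\ge0$.
For $t>T$ we have $f_t\le\lambda g_t$.
Dropping these terms from~\eqref{eq:layer} and using~\eqref{eq:hyp} gives
\[
  \sum_{t=1}^T f_t>\lambda(\Psi-\varphi-\alpha)-1+\lambda\sum_{t=1}^T g_t.
\]
The right side is at least $\frac45\lambda-1>0$, so $T\ge1$.
Put $y_t=f_{t+1}$ for $t<T$, and $y_T=\lambda\varphi$.
Since $\lambda\Psi-1=1/\lambda$, the inequality becomes
\begin{equation}
  f_1>\frac1\lambda-\lambda\alpha+\sum_{t=1}^T(\lambda g_t-y_t).\label{eq:telescope}
\end{equation}
Every summand is nonnegative.
Indeed, $g_T\ge\varphi$, and $f_{t+1}\le\lambda h_a(I_{t+1})\le\lambda g_t$ for $t<T$ by Lemma~\ref{lem:deficit}.
Hence $f_1>1/\lambda-\lambda\kappa>\theta$.

Because $f_1\le w_{aj}<1/\lambda$, every summand in~\eqref{eq:telescope} is smaller than $\lambda\alpha$.
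In particular, $\alpha>0$.
Let $o\in\{s,i\}$.
For the last $t\le T$ with $f_t>\frac12$, (R1) provides $b\notin I_t$ with $w_{ba}>1-\theta$.
Thus $g_t\ge h_o(I_t)\ge\omega_1(o)$, while $y_t\le\frac25\lambda$ by~\eqref{eq:num2}.
It follows that $\alpha>\omega_1(o)-\frac25$.
For the last $t\le T$ with $f_t\ge\theta$, (R2) likewise gives $g_t\ge\omega_2(o)$, while $y_t\le\theta=\lambda(1-\theta)$.
It follows that $\alpha>\omega_2(o)-(1-\theta)$.
Therefore $\alpha>\beta(o)$, and (2) holds.
\end{proof}

\subsection{Propagation Along the Cycle}\label{sec:step}

\begin{lemma}\label{lem:step}
All of the candidates $a_1,\ldots,a_{q-1}$ are safe.
\end{lemma}

\begin{proof}
Let $j=a_\ell$ be the first one that is not safe, and let $i=a_{\ell-1}$.
By Lemma~\ref{lem:deficit}, $a$ does not cover $j$.
The triple $(a,i,i)$ satisfies~\eqref{eq:size} but is not a certificate for the bad pair $(i,j)$.
Thus $i\ne a$, and a layering for $(i,j;a,i,i)$ exists.
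By (L1) or (L2), $\lambda w_{ai}<1$.
Since $i$ is safe, some guard $G=(k,\varphi)$ is therefore active at $i$.

If $G$ has type 1 or 2, let $G'=G$.
Otherwise, let $G'$ be a guard as in~\eqref{eq:type3}.
In both cases, write $G'=(c,\varphi')$.
This guard has type 1 or 2, and $i\in K(G)\subseteq K(G')$.
By~\eqref{eq:active} and~\eqref{eq:type3}, $w_{ik}\le\frac15$ and $w_{ic}\le\frac15+\frac1{25\lambda}$.
Hence $\lambda(1-w_{ic}-w_{ik})\ge\frac{77}{100}>1/\lambda>w_{aj}$.
So $(a,c,k)$ satisfies~\eqref{eq:size}, and there is a layering $I_0,\ldots,I_N$ for $(i,j;a,c,k)$.
We distinguish three cases, recalling that no guard is active at $j$.

\medskip\noindent\emph{Case 1: $N=0$.}
If $k\ne i$, then $\lambda w_{ki}\ge\frac45\lambda>1$.
Thus $k\in I_0$ by (L1).
Among all guards $G^*$ with $i\in K(G^*)$ whose center $k^*$ precedes $j$ and lies in $I_0$, choose one with the earliest center.
The guard $G$ shows that there is one.
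Since $G^*$ is not active at $j$,
\[
  \lambda(1-r_a(G^*))\le\lambda w_{ai}<f_0\le w_{k^*j}<z(G^*).
\]
So $G^*$ does not have type 1, and it has a parent $G^{**}$, with center $b$ say.
If $b\notin I_0$, then $b\ne i$ and $\lambda w_{bi}\ge\lambda(1-r_b(G^*))\ge z(G^*)>f_0$, contrary to (L1).
Thus $b\in I_0$ and $i\in K(G^{**})$, which contradicts the choice of $G^*$.

\medskip\noindent\emph{Case 2: $N\ge1$ and $c,k\in I_0$.}
By (L2), $w_{cj}\ge f_0>\lambda(1-r_a(G'))+D_1$.
Since $G'$ has type 1 or 2 and satisfies~\eqref{eq:guard},
\[
  w_{cj}>z(G')-\eta+D_1,\qquad w_{cj}+\varphi'>\tfrac65+D_1.
\]
The first inequality forces $D_1<\eta$, so $h_a(I_1)>\rho$ by Lemma~\ref{lem:deficit}.
If $h_a(I_1)<\theta$, the same lemma gives $w_{cj}+\varphi'+\beta(j)>\frac65+\kappa=\Psi$, which is (A1).
If $h_a(I_1)\ge\theta$, it gives $w_{aj}\ge\lambda\theta-D_1>\lambda\theta-\eta=\Psi-\theta$, so (A2) holds.
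Either way $G'$ is active at $j$, a contradiction.

\medskip\noindent\emph{Case 3: $N\ge1$ and $\{c,k\}\not\subseteq I_0$.}
We will construct a guard with center $j$.
Let $s$ be as in (L3), and note that $s\ne i$.
Let $G_s=(s,\varphi_s)$ be $G$ if $k\notin I_0$, and $G'$ otherwise.

We first verify~\eqref{eq:hyp} with $\varphi_s$ in place of $\varphi$.
If $k\notin I_0$, we use $f_0\le1$ and take $\alpha=\max\{\beta(k),\beta(i)\}$ when $G$ satisfies (A1) at $i$, and $\alpha=\kappa$ when it satisfies only (A2).
If $k\in I_0$, then $c\ne k$, so $G$ has type 3 and $f_0\le w_{kj}<z(G)\le\frac{24}{25}$.
By~\eqref{eq:type3},
\begin{equation}
  \lambda w_{ci}-f_0>\lambda z(G')-1,\label{eq:parent}
\end{equation}
and we take $\alpha=\beta(c)$.

Alternative (2) of Lemma~\ref{lem:shift} can occur only if $G$ satisfies (A2) at $i$.
Then $f_0-\lambda w_{ai}\le1-\lambda(\Psi-\theta)=\gamma$.
But $f_1>\theta$ implies $D_1>\gamma$ by (R2) and Lemma~\ref{lem:deficit}, contrary to (L2).
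Hence there is $p\ge1$ such that $h:=h_s(I_p)$ satisfies
\[
  h<\varphi_s,\qquad f_p>\lambda h.
\]
The complement of $I_p$ is contained in $K(G_s)$, so $H:=h_a(I_p)\le\rho$, and $D_p>\eta$ by Lemma~\ref{lem:deficit}.
Using (L2), $f_0\le w_{ij}$ and~\eqref{eq:active}, we obtain
\begin{equation}
  \eta<D_p<f_0-\lambda w_{ai}\le\tfrac3{20}-w_{ji}.\label{eq:budget}
\end{equation}
Since $\eta>\gamma$, this rules out (A2).
Thus $k=i$, or $G$ satisfies (A1) at $i$.

Let $\widehat G=G_{I_p}$ and $e=\Psi-z(\widehat G)$.
By~\eqref{eq:budget}, $\widehat G$ satisfies~\eqref{eq:guard}.
We have $f_p<\frac12-\eta<\frac25+\kappa$, so~\eqref{eq:new} gives $e\ge f_p>\lambda h$ and $r_s(\widehat G)\le h<\varphi_s$.
As $\Psi<\lambda$, it follows that $G_s$ is a parent of $\widehat G$.
No guard has center $j$, so $\widehat G$ violates the inequality of type 2.
Hence $\Psi-e>\lambda(1-H)+\eta$, that is,
\begin{equation}
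  e<\lambda H-2\eta\le\tfrac12-2\eta=\lambda-1+\varepsilon<\tfrac25.\label{eq:e-upper}
\end{equation}
In particular $e=f_p+\beta(j)$, and the first inequality reads $D_p>2\eta+\beta(j)$.

If $N\ge2$, then (L2) gives an index $t\in\{1,2\}$ with $t\ne p$ and $D_p+D_t<\frac3{20}$.
Then $D_t+\beta(j)<\varepsilon<\gamma$, contrary to Lemma~\ref{lem:deficit}.
Therefore $N=p=1$, and (L3) gives $f_1>\lambda w_{si}-f_0+\lambda h$.
Moreover, by~\eqref{eq:lipschitz} and~\eqref{eq:budget},
\[
  \beta(i)\le\beta(j)+w_{ji}<D_1-2\eta+w_{ji}<\varepsilon.
\]
We claim that
\begin{equation}
  e>\lambda\bigl(z(G_s)+h\bigr)-1-(\lambda-1)\varepsilon.\label{eq:e-lower}
\end{equation}
If $k\in I_0$, this follows from~\eqref{eq:parent}.
If $k\notin I_0$, then (A1) gives $w_{ki}\ge z(G)-\beta(i)$.
Together with $f_0\le1-w_{ji}$ and~\eqref{eq:lipschitz}, this yields
\[
  e=f_1+\beta(j)>\lambda\bigl(z(G)-\beta(i)+h\bigr)-1+w_{ji}+\beta(j)\ge\lambda\bigl(z(G)+h\bigr)-1-(\lambda-1)\beta(i),
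\]
which proves the claim.

The guard $G_s$ is not active at $j$, so $h\ge w_{js}>1-z(G_s)$.
By~\eqref{eq:e-lower} and~\eqref{eq:num1},
\[
  z(\widehat G)=\Psi-e<1-\eta+(\lambda-1)\varepsilon<\tfrac{24}{25}.
\]
Comparing~\eqref{eq:e-lower} with~\eqref{eq:e-upper} gives
\[
  \lambda(1-r_s(\widehat G))\ge\lambda(1-h)>\lambda z(G_s)-\lambda\varepsilon>\lambda z(G_s)-\tfrac1{25}.
\]
If $G_s$ has type 1 or 2, these inequalities show that $\widehat G$ is a guard of type 3.
Otherwise $G_s=G$, and $G'$ satisfies~\eqref{eq:type3}.
Since $K(\widehat G)\subseteq K(G)$, we have $r_c(\widehat G)\le r_c(G)$, so~\eqref{eq:type3} also holds with $\widehat G$ in place of $G$.
Again $\widehat G$ is a guard of type 3.
Its center is $j$, which is the final contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that no candidate is $\lambda$-unlayered.
Lemma~\ref{lem:cycle} gives a cycle of bad pairs.
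By Lemma~\ref{lem:root}, we can label it $a_0,\ldots,a_{q-1}$ so that $a=a_0$ is a root.
By Lemma~\ref{lem:step}, $a_{q-1}$ is safe.
Since $1-1/\lambda<\rho$, this and~\eqref{eq:active} imply $w_{a_{q-1}a}\le\rho$.
But $(a_{q-1},a)$ is bad, so $w_{a_{q-1}a}>\theta>\rho$.
Hence an unlayered candidate exists.

Mechanism~\ref{mech:ours} is thus well defined.
It is deterministic, reads only the weighted tournament, and runs in polynomial time by Lemma~\ref{lem:time}.
By Lemma~\ref{lem:certificate}, its winner $j$ satisfies $\SC(j,d)\le3.7\,\SC(i,d)$ for every candidate $i$ and every consistent $d$.
\end{proof}

The usual two-candidate example, also used in~\cite{LW26}, shows that this analysis of Mechanism~\ref{mech:ours} is exact.
Put $27$ voters at $i$, and put $20$ voters who rank $j$ first halfway between $i$ and $j$.
Then $(i,i,i)$ is a certificate for $(i,j)$.
If $j$ comes first in the fixed order, it wins, and the cost ratio is $74/20=3.7$.

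\section{Conclusion}

The Unlayered Set rule lowers the upper bound for deterministic C2 rules from $1+2\sqrt2$ to $3.7$ and still runs in polynomial time.
With the lower bound of Lin and Wang~\cite{LW26}, the optimal distortion lies between $3.1828$ and $3.7$.
We have not determined its exact value.

Lemma~\ref{lem:certificate} holds for every $\lambda\ge1$, so an existence proof for a smaller $\lambda$ would immediately give a better bound.
Our induction uses only proxies that come before the candidate under consideration on the bad cycle.
Proxies that come after it are a natural place to look for further gains.

\end{document}
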